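\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\journal{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rem}[thm]{Remark}
\newdefinition{defn}[thm]{Definition}

\newcommand{\Cop}{\mathfrak{C}}
\newcommand{\Dia}{\mathfrak{D}}
\newcommand{\Ext}{\textnormal{Ext}}
\newcommand{\qh}{q_{\rm h}}

\begin{document}

\begin{frontmatter}

\title{\LARGE Extremality of piecewise polynomial copulas is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that no algorithm decides whether a bivariate copula, given by a piecewise polynomial formula with rational coefficients, is an extreme point of the class of all copulas. This remains true if the diagonal section is fixed to be any diagonal with such a formula, except the identity. We also show that a diagonal is extreme if, and only if, every extreme point of the set of copulas with that diagonal is an extreme copula. Finally, for copulas that spread their mass uniformly on finitely many rational segments whose slopes are powers of two, extremality is decidable in dimension two and $\Pi^0_2$--complete in every higher dimension.
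\end{abstract}

\end{frontmatter}

\section{Introduction}

Many questions about dependence ask for the best or the worst value of a functional over all joint laws with prescribed marginals. Copulas provide a common language for these questions (see, e.g., \cite{DurSem16,Nel06}). They form a compact convex set, so continuous affine functionals attain their bounds at extreme points. The description of these points, i.e. of the extreme doubly stochastic measures, goes back to Problem 111 of Birkhoff \cite{Bir48}.

In some subclasses the answer is simple. Durante, Fern\'andez-S\'anchez and \'Ubeda-Flores \cite{DFU} proved that a semilinear copula \cite{DKMS08} with diagonal section $\delta$ is extreme among semilinear copulas if, and only if, $t\delta'(t)/\delta(t)\in\{1,2\}$ almost everywhere (see \cite{DFU19} for biconic copulas). If $\delta$ is piecewise polynomial, this takes a finite computation to check. The same authors point out that no practical characterization is known for the full class, not even in dimension two. They also observe that extreme copulas and extreme diagonals are not related in a simple way, apart from the case $\delta(t)=t$.

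The general results are of two kinds. Douglas \cite{Dou64} and Lindenstrauss \cite{Lin65} characterized extremality by the density of a subspace of $L^1$; see \cite{BNS26,YZZ26} for recent criteria in wider settings. Geometric conditions, based on the absence of cycles and on decompositions of the support into graphs, were developed in \cite{BenSte87,HesWil95,Moa16,SeeShi78}. Losert \cite{Los82} showed, however, that extremality does not depend only on the null sets of the measure. These results leave open whether there is a test for copulas that are given in closed form and supported on finitely many curves.

Our aim is to show that there is no such test. We construct bivariate copulas $C_m$, all given by one formula in sums, products, minima and maxima and differing only in its rational constants, such that $C_m$ is extreme if, and only if, a given machine does not halt on input $m$ (Theorem \ref{T:main}). Thus Birkhoff's problem has no effective solution, even for copulas supported on a bounded number of monotone algebraic arcs.

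The proof goes through interval maps, whose connection with extremality appears already in \cite{Los82,SeeShi78}. Kurganskyy, Potapov and Sancho-Caparrini \cite{KPS08} showed that a single orbit of an interval map made of powers, roots and affine functions can simulate a counter machine, and we also store the counters in the exponent of a small number. A single orbit, though, is a null set, and nearby orbits soon cease to follow the computation. The main point here is to make the outcome of one orbit visible in measure: halting creates a periodic interval, while otherwise almost every orbit escapes.

We then turn to diagonal sections (Section \ref{sec:diag}). Prescribing a diagonal given by such a formula does not make the problem decidable, unless it is the identity. We also determine, for arbitrary diagonals, when all extreme points of the set of copulas with that diagonal are extreme copulas. To complement these results, we consider piecewise linear copulas (Section \ref{sec:linear}). When the slopes of the support are powers of a fixed integer, we give a finite criterion in dimension two. In higher dimensions the problem is $\Pi^0_2$--complete, already for the slopes $1/2$, $1$ and $2$.

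\section{Preliminaries}

We write $\lambda$ for Lebesgue measure, $f_*\nu$ for the image of a signed measure $\nu$ under $f$, and $\wedge$, $\vee$ for minimum and maximum. A {\it $d$--copula} $C$ is the distribution function of a probability measure $\mu_C$ on $[0,1]^d$ whose one-dimensional marginals equal $\lambda$. Its support is that of $\mu_C$. The set of $2$--copulas, or simply copulas, is denoted by $\Cop$, and the set of extreme points of a convex set $A$ by $\Ext(A)$.

A {\it diagonal} is a non-decreasing $2$--Lipschitz function $\delta\colon[0,1]\to[0,1]$ with $\delta(t)\le t$ and $\delta(1)=1$. We denote by $\Dia$ the set of diagonals, and by $\Cop_\delta$ the set of copulas with $C(t,t)=\delta(t)$ for all $t$.

\begin{defn}
A function on $[0,1]^d$ is {\it explicit} if it is given by a finite formula built from the variables and rational constants by means of $+$, $-$, $\cdot$, $\wedge$ and $\vee$. It is {\it piecewise linear} if, in addition, the formula only multiplies by constants.
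\end{defn}

Explicit functions are piecewise polynomial, and they are presented to algorithms by their formulas. A continuous piecewise polynomial function of one variable with rational coefficients and knots is explicit, being a sum of a constant and of terms $p((x\vee s)\wedge t)$. Whether a formula defines a $d$--copula can be decided by Tarski's procedure for the real field.

A {\it perturbation} of a $d$--copula $C$ is a signed measure $h\mu_C$, with $h$ bounded, whose one-dimensional marginals vanish. If $C=(A+B)/2$, then $\mu_A-\mu_C$ is a perturbation; conversely, a small multiple of a perturbation can be both added to and subtracted from $\mu_C$. Hence $C$ is extreme if, and only if, its only perturbation is $0$. Likewise, $C\in\Cop_\delta$ belongs to $\Ext(\Cop_\delta)$ if, and only if, $0$ is its only perturbation whose image under $(u,v)\mapsto u\vee v$ vanishes. By the duality between $L^1$ and $L^\infty$, this is the classical criterion of \cite{Dou64,Lin65}.

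\begin{thm}[Douglas, Lindenstrauss]\label{T:DL}
A $d$--copula $C$ is extreme if, and only if, the sums $g_1(u_1)+\dots+g_d(u_d)$ of step functions are dense in $L^1(\mu_C)$. A copula $C\in\Cop_\delta$ is extreme in $\Cop_\delta$ if, and only if, the same holds for the sums $g_1(u)+g_2(v)+g_3(u\vee v)$.
\end{thm}

Finally, consider two atomless measures on $[0,1]$ of equal mass, with distribution functions $F$ and $G$. Their {\it comonotone coupling} is the measure with distribution function $F(u)\wedge G(v)$. It is the image of $\lambda$ on $]0,F(1)[$ under the pair of quantile functions. Therefore it is concentrated on a subset of $\{F(u)=G(v)\}$ on which both projections are injective.

\section{Extreme copulas and the halting problem}\label{sec:main}

Our main result is the following.

\begin{thm}\label{T:main}
Let $H\subseteq\mathbb N$ be recursively enumerable. There is a computable sequence of explicit copulas $C_m$ such that:
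\begin{enumerate}
\item[(a)] if $m\notin H$, then no other copula has its support contained in that of $C_m$, and in particular $C_m\in\Ext(\Cop)$;
\item[(b)] if $m\in H$, then $C_m\notin\Ext(\Cop)$.
\end{enumerate}
The formulas of the $C_m$ differ only in their rational constants, and their supports consist of a bounded number of monotone algebraic arcs. Consequently, no algorithm decides whether an explicit copula is extreme.
\end{thm}

We begin by translating the problem into one about interval maps.

\begin{defn}
Let $Y$ be a finite disjoint union of bounded open intervals with rational endpoints, called {\it nodes}. An {\it algebraic map} is a partial map $S$ of $Y$ with finitely many branches, whose domains are disjoint open subintervals with rational endpoints. Each branch goes from one node into a different one. It is either a polynomial with rational coefficients and nowhere vanishing derivative, or a root $x\mapsto x^{1/l}$ on $]0,1[$. A finite measure $\nu$ is {\it invariant} if it is concentrated on the domain of $S$ and $S_*\nu=\nu$.
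\end{defn}

\begin{lem}\label{L:map}
From an algebraic map $S$ one can compute an explicit copula $C_S$ with the following properties.
\begin{enumerate}
\item[(a)] If almost every point leaves the domain of $S$ after finitely many steps, then no other copula has its support contained in that of $C_S$.
\item[(b)] If $S$ has a non-zero invariant measure whose density is bounded and vanishes near the ends of the domain of every non-affine branch, then $C_S$ is not extreme.
\end{enumerate}
\end{lem}

\begin{proof}
By rational affine changes of variables, we place the nodes in $]0,1/2[$ with disjoint closures. The graph of a branch $e$ has an equation $v=p(u)$ or $u=p(v)$, where $p$ is a rational polynomial, strictly monotone on a rational interval. Let $\sigma_e$ be the measure on this graph under which the value of $p$ is distributed according to $\lambda$. Its marginal distribution functions $F_e$, $G_e$ are explicit. So is its distribution function, which equals $F_e(u)\wedge G_e(v)$ or $(F_e(u)+G_e(v)-F_e(1))\vee0$.

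Let $\sigma_0$ be the measure on the main diagonal of $[0,1/2]^2$ with marginals $\lambda$. Choose a rational $\kappa>0$ such that the marginals $\sigma^1,\sigma^2$ of
$$
\sigma=\kappa\Big(\sigma_0+\sum_e\sigma_e\Big)
$$
have densities at most $1/2$. Let $s$ be the mass of $\sigma$, and put $I=[1/2,1/2+s]$, $J=[1/2+s,1]$. We obtain $\mu_{C_S}$ by adding to $\sigma$ the comonotone couplings of the three pairs
$$
\big(\lambda|_{[0,1/2]}-\sigma^1,\ \lambda|_J\big),\qquad
\big(\lambda|_J,\ \lambda|_{[0,1/2]}-\sigma^2\big),\qquad
\big(\lambda|_I,\ \lambda|_I\big).
$$
Then $C_S$ is an explicit copula, and each added coupling is supported on the graph of a homeomorphism between two intervals.

(a) Let $A$ be a copula with support in that of $C_S$. Through each interior point of the three added arcs passes a horizontal or vertical line that meets the support nowhere else. Hence $\mu_A=\mu_{C_S}$ on these arcs. The difference $\mu_A-\mu_{C_S}$ thus consists of a part on the main diagonal and a part on the graph of $S$. Their first marginals $\nu_0$ and $\nu$ are absolutely continuous and satisfy
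$$
\nu_0+\nu=0,\qquad \nu_0+S_*\nu=0.
$$
It follows that $|\nu|=|S_*\nu|\le S_*|\nu|$. Both sides have the same mass, so $|\nu|$ is invariant. It is then concentrated on the points that never leave the domain, whence $\nu=\nu_0=0$.

(b) Let $\nu$ be the invariant measure. The first marginal of $\sigma_e$ has a continuous positive density on the domain of $e$, which is constant if $e$ is affine. Therefore the lift of $\nu$ to the graph of $S$, minus its lift to the main diagonal, is a non-zero perturbation of $C_S$.
\end{proof}

We need two classical results, from \cite[Chapter 14]{Min67} and \cite{LasYor73} respectively.

\begin{thm}[Minsky]
For every recursively enumerable set $H$ there is a two-counter machine that, started with counters $(2^m,0)$, halts if, and only if, $m\in H$.
\end{thm}

\begin{thm}[Lasota--Yorke]\label{T:LY}
Let $R$ map a compact interval into itself. If $R$ is $C^2$ on each of finitely many closed subintervals covering it and $\inf|R'|>1$, then $R$ has an invariant probability measure with a density of bounded variation.
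\end{thm}

Fix a machine for $H$, with initial state $q_0$ and halting state $\qh\ne q_0$. We may assume that each state $q\ne\qh$ either increments a counter, or decrements a counter known to be positive, or tests a counter for zero. We encode the counters $(\alpha,\beta)$ by $n=2^\alpha3^\beta7^\gamma$, where $\gamma$ increases by one at every step. A step then takes the form
$$
(q,n)\mapsto(\tau(q,n),\,r_qn),\qquad r_q\in\{7/3,\ 7/2,\ 7,\ 14,\ 21\},
$$
where $\tau(q,n)$ is defined for all integers $n$ and depends only on $q$ and on $n$ modulo $6$. Let $(q_j,n_j)$ be the run that starts from $n_0=2^{2^m}7^k$, and set
$$
a_j=2^{-n_j},\qquad \varepsilon=a_0 .
$$
Notice that $a_{j+1}\le a_j^2$.

Below, $\vartheta\in\,]0,1/2[$ is a small rational number, and $k$ is so large that $\varepsilon$ is small compared with $\vartheta$. The letter $K$, whose value may change, and the symbol $O(\cdot)$ refer to absolute constants. In particular, they do not depend on $\vartheta$, $\varepsilon$, $m$ or the length of the run. Thus $\vartheta$ and $k$ can be fixed once for all $m$.

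For $q\ne\qh$, put
$$
c_q=\frac{r_q}{r_q-1}\in\,]1,2[,\qquad P_q(x)=x+c_qx^{r_q},\qquad X_q(w)=\Big(\frac{w}{c_q}\Big)^{c_q},
$$
and let
$$
P_{\qh}(x)=x+x^2,\qquad V(\eta)=\frac{P_{q_0}(\varepsilon+\eta)}{\varepsilon}-1 .
$$
The {\it main nodes} are a copy of $]-\varepsilon,\varepsilon[$, denoted by $*$, and a copy of $]0,\varepsilon[$ for each triple $(i,p,q)$, where $i\in\{1,2\}$ and $p,q$ are states with $p\ne\qh$. We define a partial map $T$ on them as follows:
$$
\begin{array}{llll}
 & \text{node of }w & T(w) & \text{target node}\\[3pt]
\text{(T1)}\quad & (i,p,q),\ q\ne\qh\quad & 2^nP_q(X_p(w))-1 & (i,q,\tau(q,n))\\[3pt]
\text{(T2)} & (2,p,\qh) & 2^nP_{\qh}(X_p(w))-1 & *\\[3pt]
\text{(T3)} & * & V\big(\tfrac34|w|\big) & (1,q_0,q_1)\\[3pt]
\text{(T4)} & (1,p,\qh) & V\big(-(1-\vartheta)X_p(w)^2\big)\quad & (2,q_0,q_1).
\end{array}
$$
In (T1) and (T2), $n$ is the integer for which $1+T(w)\in[3/4,3/2[$. If the value does not lie in the target node, then $T(w)$ is undefined.

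The map $T$ follows the machine along one sequence of points. Write $r_j$, $c_j$ for $r_{q_j}$, $c_{q_j}$. As long as $q_j\ne\qh$, we have
\begin{equation}\label{eq:orbit}
w_{j+1}:=\frac{P_{q_j}(a_j)}{a_j}-1=c_ja_j^{r_j-1}\in\,]0,\varepsilon/2[,
\qquad X_{q_j}(w_{j+1})=a_{j+1}.
\end{equation}
Hence $V(0)=w_1$, and (T1) sends the point $w_j$ of the node $(i,q_{j-1},q_j)$ to the point $w_{j+1}$ of $(i,q_j,q_{j+1})$, with $n=n_j$.

Apart from the point $0$ of $*$, the map $T$ is the first return map to the main nodes of an algebraic map $S$. Indeed, $X_p$ is an integer power of $w/c_p$ followed by a root. If $l$ is the denominator of $r_q$, then $P_q$ is the root $x\mapsto x^{1/l}$ followed by $t\mapsto t^l+c_qt^{lr_q}$. We give each intermediate result in (T1)--(T4) its own auxiliary node, $]0,1[$ or $]0,3[$. The branch $x\mapsto\varepsilon-(1-\vartheta)x^2$ is restricted to $]0,\varepsilon[$, and $z\mapsto z/\varepsilon-1$ to $]\varepsilon,\varepsilon+\varepsilon^2[$.

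The factor $2^n$ is produced, for each node in (T1) or (T2), by six auxiliary copies of $]0,3[$ indexed by the residues $l$ modulo $6$. The number $P_q(X_p(w))$ enters copy $0$. A point $z<3/4$ of copy $l$ goes to $2z$ in copy $l+1$. A point $z$ of copy $l$ goes to $z-1$ if this number lies in the target node that corresponds to $n\equiv l$. Every infinite orbit of $S$ visits the main nodes infinitely often, and $S$ depends on $m$ only through $\varepsilon$.

Orbits that do not follow the machine may reach the nodes with state $\qh$ even if the machine never halts. Moreover, (T4) strongly contracts near $0$. The next lemma shows that neither fact prevents escape. The reason is that the singularity of the density created by (T4) travels along the points \eqref{eq:orbit}.

\begin{lem}\label{L:nohalt}
If $m\notin H$, then almost every point leaves the domain of $S$ after finitely many steps.
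\end{lem}

\begin{proof}
The branches of $S$ are diffeomorphisms, so it suffices to prove the assertion for $T$. For $f\ge0$ on the main nodes, let
$$
\mathcal Lf(w')=\sum_{T(w)=w'}\frac{f(w)}{|T'(w)|}.
$$
Let $\mathcal F$ consist of the indicator functions $\mathbf 1_s$ of the main nodes and of the functions $Z^i_j$, for $i\in\{1,2\}$ and $j\ge1$, where
$$
Z^i_j(w)=|w-w_j|^{-3/4}\quad\text{on the node }(i,q_{j-1},q_j),
$$
and $Z^i_j=0$ elsewhere. Since the machine does not halt, each $Z^i_j$ lives on a node of type (T1). We claim that, for every $f\in\mathcal F$, there are coefficients $\alpha_g\ge0$ with
\begin{equation}\label{eq:cone}
\mathcal Lf\le\sum_{g\in\mathcal F}\alpha_g\,g\quad\text{a.e.},\qquad \sum_{g\in\mathcal F}\alpha_g\le K\varepsilon^{1/4}.
\end{equation}

First, consider a node $s=(i,p,q)$ of type (T1) or (T2). The function $\psi=P_q\circ X_p$ satisfies
\begin{equation}\label{eq:elastic}
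1\le\frac{w\psi'(w)}{\psi(w)}\le42 .
\end{equation}
On this node, the domain of $T$ is covered by the non-empty intervals
$$
J_n=\{w\in\,]0,\varepsilon[\ :\ |2^n\psi(w)-1|<\varepsilon\}.
$$
By \eqref{eq:elastic}, we have $1/(2w)\le2^n\psi'(w)\le84/w$ on $J_n$. For the same reason, two points of one $J_n$ differ by a factor of at most $(1+\varepsilon)/(1-\varepsilon)\le2$, while points of different intervals differ by a factor of at least $(3/2)^{1/42}$. Thus the numbers $u_n=\sup J_n$ satisfy
\begin{equation}\label{eq:sum}
\sum_nu_n\le\sum_nu_n^{1/4}\le K\varepsilon^{1/4}.
\end{equation}
The contribution of $J_n$ to $\mathcal L\mathbf 1_s$ is at most $2u_n$ times the indicator of its target node. This proves \eqref{eq:cone} for $f=\mathbf 1_s$.

Next, let $f=Z^i_j$, and recall that $w_j\in J_{n_j}$. If $n\ne n_j$, then $|w-w_j|\ge w/K$ on $J_n$. The contribution of $J_n$ is therefore at most $Ku_n^{1/4}$ times an indicator. On $J_{n_j}$ we have
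$$
|T(w)-w_{j+1}|\le\frac{K|w-w_j|}{w_j},\qquad \frac1{T'(w)}\le Kw_j,
$$
so this interval contributes at most $Kw_j^{1/4}Z^i_{j+1}$. Together with \eqref{eq:sum}, this gives \eqref{eq:cone}.

Finally, let $s$ be of type (T3) or (T4), so that $T(w)=V(\eta(w))$ with $|\eta(w)|<\varepsilon$. Since $2c_p<4$, in both cases the image of $\lambda$ under $\eta$ has density at most $K|\eta|^{-3/4}$. Moreover, $1/\varepsilon\le V'\le2/\varepsilon$ on $]-\varepsilon,\varepsilon[$ and $V(0)=w_1$. Hence, on the target node $(i,q_0,q_1)$,
$$
\mathcal L\mathbf 1_s(w')\le K\varepsilon\big(\varepsilon|w'-w_1|\big)^{-3/4}=K\varepsilon^{1/4}Z^i_1(w').
$$
The claim is proved.

Every member of $\mathcal F$ has integral at most $8$. By \eqref{eq:cone}, the set of points of a node $s$ at which $T^l$ is defined has measure
$$
\int\mathcal L^l\mathbf 1_s\,d\lambda\le8\,(K\varepsilon^{1/4})^l .
$$
This tends to $0$, because $\varepsilon$ is small.
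\end{proof}

We now consider the halting case. The coefficients $c_q$ were chosen so that, in the variable $x=X_p(w)$, the whole computation has derivative close to $1$, however long it lasts. The two runs $i=1,2$ then combine into a tent map on a very short interval.

\begin{lem}\label{L:halt}
If $m\in H$, then $S$ has an invariant measure as in Lemma \ref{L:map}(b).
\end{lem}

\begin{proof}
Let $q_N=\qh$ and $a=a_N$. For $j<N$, define
$$
\Phi_j(x)=X_{q_j}\Big(\frac{P_{q_j}(x)}{a_j}-1\Big),
$$
so that $\Phi_j(a_j)=a_{j+1}$. Let $|\eta|\le a_{j+1}/2$ and $w=P_{q_j}(a_j+\eta)/a_j-1$. Then
$$
\frac{w}{w_{j+1}}=\frac{\eta}{c_ja_{j+1}}+\Big(1+\frac{\eta}{a_j}\Big)^{r_j}.
$$
Since $|\eta|/a_j\le\varepsilon$, this ratio lies in $[1/3,2]$ and equals $1+O(|\eta|/a_{j+1})$. In particular, \eqref{eq:orbit} gives
\begin{equation}\label{eq:stay}
0<w<\varepsilon .
\end{equation}
From $(r_j-1)(c_j-1)=1$ we get $X_{q_j}'(w_{j+1})=a_j$, and therefore
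$$
\Phi_j'(a_j+\eta)=\Big(\frac{w}{w_{j+1}}\Big)^{c_j-1}P_{q_j}'(a_j+\eta).
$$
It follows that
\begin{equation}\label{eq:step}
\ln\Phi_j'(a_j+\eta)=O\Big(\frac{|\eta|}{a_{j+1}}+a_j\Big).
\end{equation}

Put $E_0(\eta)=\varepsilon+\eta$ and $E_{j+1}=\Phi_j\circ E_j$. We show by induction that, for a small absolute constant $\rho\le1/4$ and all $|\eta|\le\rho a$,
\begin{equation}\label{eq:shadow}
|E_j(\eta)-a_j|\le2|\eta|,\qquad 0\le j\le N.
\end{equation}
Suppose that this holds for the indices smaller than $j$. Since $\sum_{l<N}1/a_{l+1}\le2/a$ and $\sum_{l<N}a_l\le2\varepsilon$, the chain rule and \eqref{eq:step} yield $\ln E_j'(\eta)=O(|\eta|/a+\varepsilon)$. For small $\rho$ and $\varepsilon$ this implies $0<E_j'\le2$, and \eqref{eq:shadow} follows from $E_j(0)=a_j$. Thus $E=E_N$ is smooth on $[-\rho a,\rho a]$, with
\begin{equation}\label{eq:E}
E(0)=a,\qquad E'(\eta)=1+O\Big(\frac{|\eta|}{a}+\varepsilon\Big).
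\end{equation}
By \eqref{eq:stay} and \eqref{eq:shadow}, the orbit of the point $V(\eta)$ of $(i,q_0,q_1)$ uses the exponents $n_1,\dots,n_{N-1}$. It arrives at a point $w$ of $(i,q_{N-1},\qh)$ with $X_{q_{N-1}}(w)=E(\eta)$.

Now take $y$ in the node $*$ with $|y|\le2\vartheta a$, and set
$$
x=E\big(\tfrac34|y|\big),\qquad \tilde x=E\big(-(1-\vartheta)x^2\big),\qquad R(y)=\frac{\tilde x+\tilde x^2}{a}-1 .
$$
By \eqref{eq:E}, we have $x=a(1+O(\vartheta))$. Hence $x^2\le2\varepsilon a\le\rho a$, so $\tilde x$ is well defined and
$$
\tilde x=a-(1-\vartheta)x^2\,(1+O(\varepsilon)).
$$
For $y=0$ we have $x=a$, which gives
$$
R(0)=-(1-\vartheta)a(1+O(\varepsilon))+a(1+O(\varepsilon))=a\,(\vartheta+O(\varepsilon)).
$$
For $y>0$, the chain rule gives
$$
R'(y)=-\frac{1+2\tilde x}{a}\,E'\big(-(1-\vartheta)x^2\big)\cdot2(1-\vartheta)x\cdot\frac34E'\big(\tfrac34y\big)=-\frac32\,\big(1+O(\vartheta+\varepsilon)\big).
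$$
By the choice of $\vartheta$ and $\varepsilon$, the number $t=R(0)$ lies in $]0,2\vartheta a[$, and $-7/4\le R'\le-5/4$ on $]0,t]$. As $R$ is even, it maps $[-t,t]$ into $[-3t/4,t]$. Since $t<\varepsilon$, the final step (T2) uses $n=n_N$ and lands in $*$. Thus $R=T^{2N+1}$ on $[-t,t]$.

The map $R$ is $C^2$ on $[-t,0]$ and on $[0,t]$. By Theorem \ref{T:LY}, it has an invariant probability measure $\nu_R$ with bounded density. The first step of $S$ maps both $[-t,0[$ and $]0,t]$ affinely into $[\varepsilon,\varepsilon+3t/4]$. From then on, until the return to $*$, this compact interval and its images each lie in the open domain of a single branch. If $L$ is the total number of steps, then $\sum_{l=0}^{L-1}(S^l)_*\nu_R$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
Let $C_m=C_S$. Assertions (a) and (b) follow from Lemmas \ref{L:map}, \ref{L:nohalt} and \ref{L:halt}. The number and the types of the branches of $S$ do not depend on $m$. By the construction in Lemma \ref{L:map}, the shape of the formula does not depend on $m$ either, and the number of arcs is bounded. For the last assertion, take a set $H$ that is not recursive.
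\end{proof}

\begin{cor}
If ZFC is consistent, then there is an explicit extreme copula whose extremality cannot be proved in ZFC.
\end{cor}

\begin{proof}
Let $H$ be non-recursive, and let $H'$ be the recursively enumerable set of those $m$ for which ZFC proves that $C_m$ is extreme. If $m\in H$, then ZFC proves that $C_m$ is not extreme, so $m\notin H'$. The complement of $H$ is not recursively enumerable, and hence it is strictly larger than $H'$.
\end{proof}

\begin{rem}
The proof settles two further decision problems. It is undecidable whether an explicit copula is determined by its support. By Lemmas \ref{L:nohalt} and \ref{L:halt}, it is also undecidable whether an algebraic map has an absolutely continuous invariant probability measure.
\end{rem}

\section{Extreme copulas with a given diagonal section}\label{sec:diag}

Within the semilinear class, the diagonal section determines extremality \cite{DFU}. Here we study how much it says in the full class. Our tool is a local modification of the diagonal copula $u\wedge v\wedge\frac12(\delta(u)+\delta(v))$ of Fredricks and Nelsen \cite{FreNel97}.

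\begin{lem}\label{L:insert}
Let $\delta\in\Dia$, and let $J$ be a compact interval on which $t-\delta(t)>2\lambda(J)$. Let $\gamma^+$ and $\gamma^-$ be measures on $J^2\cap\{u<v\}$ and $J^2\cap\{u>v\}$, respectively. Suppose that, for each of them, the images under $u\wedge v$ and $u\vee v$ have densities at most $1-\delta'/2$ and $\delta'/2$, respectively.

Then there is $C\in\Cop_\delta$ such that $\mu_C=\gamma^++\gamma^-$ on $J^2$ and every perturbation of $C$ is concentrated on $J^2$. If $\delta$ and the distribution functions of $\gamma^\pm$ are explicit, then $C$ is explicit and can be computed from them.
\end{lem}

\begin{proof}
The functions
$$
F^\pm(t)=t-\frac{\delta(t)}2-\gamma^\pm(u\wedge v\le t),\qquad
G^\pm(t)=\frac{\delta(t)}2-\gamma^\pm(u\vee v\le t)
$$
are non-decreasing and $1$--Lipschitz, vanish at $0$, and satisfy $F^\pm(1)=G^\pm(1)$. Outside $J$, the difference $F^\pm(t)-G^\pm(t)$ equals $t-\delta(t)$. On $J$ it exceeds $\lambda(J)$, because $\gamma^\pm$ has mass at most $\lambda(J)$.

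Let $\varphi^+$ and $\varphi^-$ be the comonotone couplings with distribution functions $F^+(u)\wedge G^+(v)$ and $G^-(u)\wedge F^-(v)$. Since $F^\pm\ge G^\pm$, they are concentrated on $\{u\le v\}$ and $\{u\ge v\}$, respectively. They have no mass on $J^2$, since $F^\pm(s)>G^\pm(t)$ for all $s,t\in J$. Put
$$
\mu_C=\gamma^++\gamma^-+\varphi^++\varphi^- .
$$
Under each of the measures $\gamma^\pm+\varphi^\pm$, the variables $u\wedge v$ and $u\vee v$ have distribution functions $t-\delta(t)/2$ and $\delta(t)/2$. Hence $C\in\Cop_\delta$. The assertion on explicitness is clear from the formulas.

Let $h\mu_C$ be a perturbation. Outside $J$, the first marginals of $h\varphi^+$ and $h\varphi^-$ are opposite, and so are the second ones. The projections are injective on sets carrying $\varphi^\pm$. Therefore $|h|\varphi^+$ and $|h|\varphi^-$ have equal first marginals and equal second marginals outside $J$. It follows that the images of $\omega=|h|(\varphi^++\varphi^-)$ under $u\wedge v$ and $u\vee v$ agree outside $J$. Comparing them on $[0,t]$ or on $]t,1]$, we obtain
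$$
\omega(u\wedge v\le t<u\vee v)=0\qquad\text{for all }t\notin J.
$$
Every point outside $J^2$ with $u\ne v$ lies in one of these sets with $t$ rational. Thus, outside $J^2$, the perturbation is concentrated on the main diagonal. There it vanishes, because its first marginal does.
\end{proof}

The only copula with diagonal $\delta(t)=t$ is $u\wedge v$. No other explicit diagonal makes extremality decidable.

\begin{thm}\label{T:fixed}
Let $\delta$ be an explicit diagonal other than the identity. No algorithm decides whether an explicit copula in $\Cop_\delta$ belongs to $\Ext(\Cop)$.
\end{thm}

\begin{proof}
Let $t_0\in\,]0,1[$ maximize $t-\delta(t)$. Since $\delta$ is piecewise polynomial, there is an interval $J$ around $t_0$, as in Lemma \ref{L:insert}, on which $\delta'\le1$ to the left of $t_0$ and $\delta'\ge1$ to its right. Choose rational intervals $A$ and $B$ of equal length $\ell>0$ in these two parts of $J$. Let $\gamma^+$ be $\ell/2$ times the image of $\mu_{C_m}$ under the coordinatewise increasing affine map onto $A\times B$, and let $\gamma^-=0$. The perturbations of the copula given by Lemma \ref{L:insert} correspond to those of $C_m$, and Theorem \ref{T:main} applies.
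\end{proof}

We next compare $\Ext(\Cop_\delta)$ with $\Ext(\Cop)$. For a triple $f=(f_1,f_2,f_3)$ of $\lambda$--preserving maps of $[0,1]$, let
$$
\mathcal N(f)=\{h\in L^\infty(\lambda)\colon (f_i)_*(h\lambda)=0\text{ for }i=1,2,3\}.
$$
The following lemma shows that a non-extreme diagonal acts as a third marginal. The masses above and below the main diagonal play the role of the two commodities in Itai's reduction of linear equations to flows \cite{Ita78}.

\begin{lem}\label{L:third}
Let $\delta\in\Dia\setminus\Ext(\Dia)$. For every triple $f$ there is $C_f\in\Cop_\delta$ such that:
\begin{enumerate}
\item[(a)] $C_f\in\Ext(\Cop_\delta)$ if, and only if, $\mathcal N(f)=\{0\}$;
\item[(b)] $C_f\notin\Ext(\Cop)$ if $(f_2)_*(h\lambda)=(f_3)_*(h\lambda)=0$ for some non-zero $h\in L^\infty(\lambda)$.
\end{enumerate}
If $\delta$ is explicit and the $f_i$ are piecewise affine with rational data, then $C_f$ is explicit and can be computed from $f$.
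\end{lem}

\begin{proof}
Write $\delta=(\delta_1+\delta_2)/2$ with diagonals $\delta_1\ne\delta_2$. We have $\delta_1'=\delta_2'$ almost everywhere on $\{\delta'\in\{0,2\}\}$. The same holds on $\{\delta(t)=t\}$, where $\delta_1=\delta_2$. Hence $\{\delta(t)<t,\ 0<\delta'(t)<2\}$ has positive measure.

We can thus find $\kappa>0$, an interval $J$ as in Lemma \ref{L:insert}, and subsets $A_0<A_1<A_2$ of $J$ of equal measure $\ell>0$, on which $2\kappa\le\delta'\le2-2\kappa$. If $\delta$ is explicit, we take them to be rational intervals. Let $\theta_j$ be the quantile function of the uniform distribution on $A_j$. Let $\gamma_1,\dots,\gamma_4$ be the images of $\kappa\ell\lambda$ under the maps
$$
(\theta_0\circ f_1,\ \theta_1),\qquad(\theta_1,\ \theta_0\circ f_2),\qquad(\theta_1,\ \theta_2\circ f_3),\qquad(\theta_2\circ f_3,\ \theta_1).
$$
Lemma \ref{L:insert} applies to $\gamma^+=\gamma_1+\gamma_3$ and $\gamma^-=\gamma_2+\gamma_4$, and it yields $C_f$.

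The four maps are injective and the four measures are mutually singular. So a perturbation of $C_f$ is given by $h_1,\dots,h_4\in L^\infty(\lambda)$ such that
\begin{gather*}
(f_1)_*(h_1\lambda)=(f_2)_*(h_2\lambda)=0,\qquad h_2+h_3=h_1+h_4=0,\\
(f_3)_*(h_3\lambda)=(f_3)_*(h_4\lambda)=0 .
\end{gather*}
These are the marginal conditions on $A_0$, $A_1$ and $A_2$. The vanishing of the image under $u\vee v$ adds only the equation $h_1+h_2=0$. With it, the conditions say that $h_1=-h_2=h_3=-h_4\in\mathcal N(f)$, which proves (a). For (b), take $h_1=h_4=0$ and $h_2=-h_3=h$.
\end{proof}

\begin{thm}\label{T:diag}
Let $\delta\in\Dia$. Then $\delta\in\Ext(\Dia)$ if, and only if, $\Ext(\Cop_\delta)\subseteq\Ext(\Cop)$.
\end{thm}

\begin{proof}
If $\delta$ is extreme, then two copulas whose midpoint lies in $\Cop_\delta$ both lie in $\Cop_\delta$, and the inclusion follows. Otherwise, apply Lemma \ref{L:third} with $f_1(t)=t$, $f_2(t)=f_3(t)=2t$ modulo $1$, and $h=\mathbf 1_{[0,1/2]}-\mathbf 1_{]1/2,1]}$. We obtain a copula in $\Ext(\Cop_\delta)\setminus\Ext(\Cop)$.
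\end{proof}

\section{Extreme piecewise linear copulas}\label{sec:linear}

The proof of Theorem \ref{T:main} uses curved arcs. We now consider copulas whose measure is a finite sum of uniform masses on segments with rational endpoints. In dimension two, a restriction on the slopes leads to a finite criterion. It is obtained by adapting Stallings' folding of graphs \cite{Sta83}.

\begin{thm}\label{T:fold}
Let $b\ge2$ be an integer. Extremality is decidable for bivariate copulas whose measure is a finite sum of uniform masses on segments with rational endpoints and slopes in $\{\pm b^k\colon k\in\mathbb Z\}$.
\end{thm}

\begin{proof}
We may assume that any two segments meet in at most one point. Choose a uniform grid that contains all endpoints, and cut each segment at the grid points of its longer projection. We form a directed graph whose vertices are the grid intervals of the two axes, each identified with $[0,1]$. A piece $e$ projects onto a whole interval $o(e)$ and into an interval $t(e)$. It defines an edge from $o(e)$ to $t(e)$, together with an affine map $\phi_e$ of $[0,1]$ onto some $[jb^{-k},(j+1)b^{-k}]$. We call $k\ge0$ the {\it level} of $e$.

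A {\it flow} is a family of signed measures $\nu_e$ on $[0,1]$, with bounded densities, such that
\begin{equation}\label{eq:flow}
\sum_{o(e)=p}\nu_e=\sum_{t(e)=p}(\phi_e)_*\nu_e\qquad\text{for every vertex }p.
\end{equation}
Flows correspond to perturbations: $\nu_e$ is the projection on $o(e)$ of the part carried by $e$, with its sign reversed if $o(e)$ lies on the second axis. By inserting vertices, we replace every edge of level $k\ge2$ by a path of $k$ edges of level $1$. Then we repeat the following operations as long as possible.
\begin{enumerate}
\item[(i)] If there is a loop of level $0$, we stop. The measure $\lambda$ on this loop is a non-zero flow.
\item[(ii)] If an edge $e$ of level $0$ joins distinct vertices, we identify them by means of $\phi_e$ and delete $e$. This eliminates $\nu_e$ from \eqref{eq:flow}.
\item[(iii)] Suppose that two edges $e\ne e'$ of level $1$ have $t(e)=t(e')$ and maps with equal ranges. Then $\phi_{e'}=\phi_e\circ\iota$ for an isometry $\iota$. We redirect $e'$ to $o(e)$, with map $\iota$. On flows, this replaces $\nu_e$ by $\nu_e+\iota_*\nu_{e'}$.
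\end{enumerate}
Operations (ii) and (iii) induce linear bijections between the spaces of flows. Each of them decreases the number of edges plus the sum of the levels, so the procedure ends.

If it does not stop at (i), then all edges have level $1$, and the edges entering any vertex have non-overlapping ranges. The inverses of the $\phi_e$ then form a partial map $S$ with slopes $\pm b$. By \eqref{eq:flow}, flows correspond to the signed measures $\nu=\sum_e(\phi_e)_*\nu_e$ with bounded density and $S_*\nu=\nu$.

We claim that a non-zero flow exists if, and only if, there is a non-empty set $U$ of vertices, each of which is entered by $b$ edges, all starting in $U$. Given such a set, following a uniformly chosen edge backwards is a Markov chain on $U$. If $\pi$ is a stationary vector, then $\nu_e=\pi_{t(e)}\lambda/b$ for $t(e)\in U$, and $\nu_e=0$ otherwise, is a non-zero flow.

If there is no such set, then from every vertex a backward path leads to a vertex entered by fewer than $b$ edges. Let $n$ be the number of vertices. A proportion at least $b^{-n}$ of every vertex leaves the domain of $S$ within $n$ steps. Each branch of $S$ is affine and onto a vertex, so almost every point eventually leaves. As in Lemma \ref{L:map}(a), this forces $\nu=0$. The claim follows, and its condition can be checked in finitely many steps.
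\end{proof}

The situation changes in dimension three. Recall that a property of an integer $m$ is $\Pi^0_2$ if it has the form $\forall i\,\exists j\,Q(m,i,j)$ with $Q$ decidable. It is {\it $\Pi^0_2$--complete} if, in addition, every such property reduces to it by a computable map. In that case neither the property nor its negation is recursively enumerable.

Being infinite is a $\Pi^0_2$--complete property of recursively enumerable sets \cite{Soa87}, and these sets are effectively Diophantine by the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat93}. Hence it is $\Pi^0_2$--complete to decide, given $D\in\mathbb Z[n_1,\dots,n_k]$, whether the set
$$
H_D=\{n_1\colon D(n)=0,\ n\in\mathbb N^k\}
$$
is infinite. The next lemma combines two ideas. Boundedness of matrix products is undecidable, as shown by Blondel and Tsitsiklis \cite{BloTsi00}; and three marginals can encode arbitrary linear equations, as shown for finite tables by De Loera and Onn \cite{DeLOnn06}.

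\begin{lem}\label{L:dioph}
From $D$ one can compute a triple $f$ of $\lambda$--preserving piecewise affine maps, with rational data and slopes $2$ and $4$, such that $(f_1,f_2)$ is injective outside a finite set, and $\mathcal N(f)=\{0\}$ if, and only if, $H_D$ is infinite.
\end{lem}

\begin{proof}
First, we construct a functional equation. Put $|n|=n_1+\dots+n_k$ and $B(n)=1+n_1D(n)^2$. The ratio $n_1/B(n)$ equals $n_1$ at the zeros of $D$ and is less than $1$ elsewhere. Compute a rational $\kappa>0$ such that $\eta(n)=\kappa2^{-|n|}B(n)\le1$ on $\mathbb N^k$.

Let $y(n)$ be the vector whose first entry is $1$ and whose other entries are $2^{-|n|}n^\alpha$, where $n^\alpha$ runs over the monomials of degree at most $1\vee\deg B$. It is bounded in $n$. For real $s$, put $z(n,s)=(y(n),s\,y(n))$. There are rational matrices $A_0,\dots,A_k$, with first row $(1,0,\dots,0)$, such that
\begin{align*}
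A_j\,z(n,s)&=z(n+e_j,s),\qquad 1\le j\le k,\\
A_0\,z(n,s)&=z\Big(0,\ (1-\eta(n))s+\eta(n)\frac{n_1}{B(n)}\Big),
\end{align*}
where $e_j$ is the $j$th unit vector. Indeed, $\eta(n)n_1/B(n)=\kappa2^{-|n|}n_1$, so the right-hand sides are linear in $z(n,s)$.

On the orbit of $z(0,0)$ under these matrices, $s$ stays between $0$ and $\sup_nn_1/B(n)$. If we repeatedly build up a fixed $n$ and apply $A_0$, then $s$ tends to $n_1/B(n)$. Thus the orbit is bounded if, and only if, $H_D$ is finite.

Let $b\ge k+2$ be a power of $2$. For $k<j<b$, let $A_j$ send every vector to its first entry times $z(0,0)$. Consider the equations
\begin{equation}\label{eq:func}
g\Big(\frac{x+j}{b}\Big)=A_j\,g(x)\quad\text{for a.e. }x\in[0,1],\qquad 0\le j<b,
\end{equation}
for a measurable vector function $g$. The first entry of a solution is invariant under the ergodic map $x\mapsto bx$ modulo $1$, so it is a constant $c$. Almost every $x$ has a digit greater than $k$ in base $b$. If $j_1,\dots,j_l$ are the digits before the first such digit, then
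$$
g(x)=c\,A_{j_1}\cdots A_{j_l}\,z(0,0).
$$
Conversely, this formula defines a solution. Hence \eqref{eq:func} has a non-zero bounded solution if, and only if, $H_D$ is finite.

Second, we rewrite \eqref{eq:func} as a finite system in scalar unknowns $g_i\in L^\infty(\lambda)$, with equations of two forms, in which indices may repeat:
\begin{gather}
\pm g_{i_1}(x)\pm g_{i_2}(x)\pm g_{i_3}(x)\pm g_{i_4}(x)=0,\label{eq:A}\\
2g_i(x)-g_l\Big(\frac{x+\beta}2\Big)-g_l\Big(\frac{x+\beta}2\Big)=0,\qquad\beta\in\{0,1\}.\label{eq:B}
\end{gather}
Equations \eqref{eq:A} can define the zero function, and then sums and differences of unknowns. Hence they express every linear equation with rational coefficients. Repeated use of \eqref{eq:B} gives the substitutions $x\mapsto(x+j)/b$. The auxiliary unknowns are determined linearly by $g$, and are bounded if $g$ is.

For each unknown we add the equation $g_i+g_i-g_i-g_i=0$, and we list every equation together with its negative. Each unknown now occurs at least four times, equally often with both signs. Here the term $2g_i$ counts as one occurrence.

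Third, we define $f$ on a disjoint union $\Omega$ of copies of $[0,1]$, one for each occurrence. Arrange the copies belonging to $g_i$ in a cycle with alternating signs. Let $f_1$ identify each positive copy with its successor, and let $f_2$ identify it with its predecessor. The cycles have length at least four, so $(f_1,f_2)$ is injective. A function $h$ satisfies $(f_1)_*(h\lambda)=(f_2)_*(h\lambda)=0$ if, and only if, there are functions $g_i$ such that $h=\pm g_i$ on each copy belonging to $g_i$, with the sign of that copy.

The map $f_3$ has one target copy of $[0,1]$ for each equation. For \eqref{eq:A}, it sends the four copies to the target by the identity. For \eqref{eq:B} and its negative, it sends the first copy by the identity, and the halves $[\beta/2,(\beta+1)/2]$ of the other two by $x\mapsto2x-\beta$. The density of $(f_3)_*(h\lambda)$ on the target is then the left-hand side of the equation, or one half of it. Each unused half is identified, in a new target, with the corresponding half from the negative equation; there the two contributions cancel. Consequently, $\mathcal N(f)$ is isomorphic to the space of bounded solutions of \eqref{eq:func}.

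It remains to lay the copies side by side and rescale them to fill $[0,1]$. We do the same with the targets of each $f_i$, giving each target a length equal to the measure of its preimage. The maps become $\lambda$--preserving, with slopes $2$ and $4$.
\end{proof}

\begin{thm}\label{T:complete}
The following problems are $\Pi^0_2$--complete:
\begin{enumerate}
\item[(a)] for fixed $d\ge3$, whether a piecewise linear $d$--copula is extreme. This holds even if its measure is a finite sum of uniform masses on rational segments whose two-dimensional projections have slopes $1/2$, $1$ or $2$;
\item[(b)] for a fixed explicit $\delta\in\Dia\setminus\Ext(\Dia)$, whether an explicit copula belongs to $\Ext(\Cop_\delta)$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{T:DL}, extremality means the following: for every rational box and every $i\ge1$, some sum of rational step functions of the prescribed form is within $1/i$ of the indicator of the box in $L^1(\mu_C)$. This distance is a rational number, computed from finitely many values of $C$. Hence both problems are $\Pi^0_2$.

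For hardness, take $f$ from Lemma \ref{L:dioph}. The image of $\lambda$ under $(f_1,f_2,f_3,\dots,f_3)$ is the measure of a $d$--copula as in (a). Since $(f_1,f_2)$ is injective outside a finite set, its perturbations correspond to the elements of $\mathcal N(f)$. So it is extreme if, and only if, $H_D$ is infinite. For (b), use the copula $C_f$ of Lemma \ref{L:third}.
\end{proof}

\begin{rem}
In the two settings of Theorem \ref{T:complete}, the alternation of quantifiers in the Douglas--Lindenstrauss criterion cannot be avoided. Neither extremality nor its failure can always be shown by a finite, mechanically verifiable certificate. Part (b) applies, for instance, to $\delta(t)=t^2$, which is extreme among the diagonals of semilinear copulas \cite{DFU} but not in $\Dia$.
\end{rem}

\section{Conclusions}

No algorithm recognizes the extreme points among piecewise polynomial bivariate copulas with rational coefficients, even when an explicit diagonal other than the identity is prescribed. Effective criteria, such as the one for semilinear copulas, can therefore exist only in restricted classes. We have given one for supports made of rational segments whose slopes are, up to sign, powers of one integer, and we have shown that it has no counterpart in dimension three for powers of two. Our results do not settle the bivariate piecewise linear case with arbitrary rational slopes.

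\end{document}
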